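# A CLUSTER EXPANSION FOR CAUSAL EFFECTS OF JOINT INTERVENTIONS IN WEAKLY COUPLED PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper shows that identifiable effects of joint interventions can be estimated efficiently in weakly coupled processes of any size. The observed variables are discrete, with conditional probabilities bounded away from zero, and are grouped into stages of bounded size on a network of bounded degree. Causal influence and hidden confounding may be strong within a stage, while between stages their strength is at most a small constant $\gamma$. We prove that the general identification formula, however deeply nested, then has a geometrically convergent expansion over small sets of stages. Hence an identifiable effect of any number of treatments on one outcome can be estimated within $\varepsilon$ from $O(\varepsilon^{-2-\rho})$ observations, where $\rho=O(1/\log(1/\gamma))$, whatever the size of the diagram and of its confounded components. This order of $\rho$ is optimal. Without the bound on $\gamma$, a process with $n$ variables can require $2^{\Omega(\sqrt n)}$ observations.

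*Key Words and Phrases:* causal diagram, cluster expansion, hedge, joint intervention, sample complexity.

## 1. Introduction

An identifiability criterion tells us that a causal effect is a function of the observed distribution. This paper asks when that function can be evaluated from a feasible amount of data, if the process is large and many treatments are set at once.

Consider a plant whose stages lie on a grid, as in Figure 1.

```
        U_i                     U_j
      ↙     ↘                 ↙     ↘
   X_i → Z_i → Y_i         X_j → Z_j → Y_j

   weak links between neighbouring stages i and j:
   Z_i → Y_j,    Z_j → Y_i,    U_ij → X_i, X_j, Y_i, Y_j
```
Figure 1. Two stages of a plant

Stage $i$ has a treatment $X_i$, an intermediate variable $Z_i$, a quality characteristic $Y_i$ and a hidden confounder $U_i$. Neighbouring stages also share a hidden environment factor $U_{ij}$. The effect of setting all treatments is given by the front door formula

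$$f(y|\check x)=\sum_z\prod_i f(z_i|x_i)\sum_{x'}f(y|x',z)f(x').\tag{1.1}$$

The sums have exponentially many terms. Moreover, in $f(y|x',z)$ each outcome can depend on every treatment in the plant, so that direct estimation by frequencies needs exponentially many observations.

Pearl [14] gave the back door and front door criteria, and Pearl and Robins [15] extended the former to joint interventions. Kuroki and Miyakawa [13], motivated by production processes, gave the extended front door and mixed door criteria. They sought effects that can be estimated, and sets of variables that suffice for this. The qualitative problem was settled by Tian and Pearl [19], Shpitser and Pearl [18] and Huang and Valtorta [7]. Their formulas nest sums and quotients to unbounded depth, and each level can magnify errors.

Less is known about the quantitative problem. Jung, Tian and Bareinboim [10] treat every identifiable effect, asymptotically for a fixed diagram. Dechter et al. [5] bound the cost of computing a plug-in estimate. Jahn, Karnik and Schulman [9] show that identifiability in a periodic diagram can be decided on a bounded segment. The closest results are those of Bhattacharyya et al. [1] [2], who obtain polynomial sample size and time when the in-degree, the number of treatments and the size of the confounded components are bounded. The last two conditions fail in Figure 1.

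We remove these two conditions, and assume instead that the stages are weakly coupled. This assumption is not needed in [1] [2], so neither setting contains the other. For discrete variables with conditional probabilities bounded away from zero, and for bounded stage size and degree, we prove the following.

1. The identification formula has an explicit expansion over sets of stages, with a rate of convergence that does not depend on the diagram (Theorems 2 and 3).
2. Each conditional factor of an identifiable effect can be estimated at nearly the parametric rate, from nearby variables only. The same holds to a given accuracy for a nonidentifiable effect, if no obstruction lies entirely nearby (Theorem 4).
3. For a serial line, a sampler for an identifiable effect can be learned in polynomial time even when arrows between stages are strong. Only the shared hidden factors must be weak (Theorem 5).
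4. The exponent in Theorem 4 has the right order, and positivity with bounded degree is not enough (Theorem 6).

The method comes from statistical mechanics. Israel [8] showed that a renormalization step preserves weak interactions, and truncated cluster expansions are an established algorithmic tool [6]. The new point is a bound that survives an unlimited alternation of summations and divisions. It rests on the fact that identification removes each variable only once.

## 2. Causal diagram and identification: Review

### 2.1. Causal effect of joint intervention

Let $V$ be a finite set of observed variables. Each takes finitely many values, one of which is called $0$. The hidden variables have no parents, are independent, and have arbitrary ranges. Each $v\in V$ has a strictly positive conditional distribution $f_v$ given its parents in an acyclic diagram. Graph terminology is collected in the Appendix.

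For $S\subseteq V$ put

$$Q[S]=\mathrm E\prod_{v\in S}f_v,\tag{2.1}$$

where the expectation is over the hidden variables. This is the distribution of $S$ when all other observed variables are set by intervention. In particular, $Q[V]$ is the observed distribution. As noted in [19], $Q[S]$ is the product of the $Q[D]$ over the districts $D$ of $S$, and $\sum_sQ[S]=Q[S\setminus s]$ if $s$ has no child in $S$.

Let $X,Y\subseteq V$ be disjoint. Let $A$ consist of $Y$ and the observed variables with a directed path to $Y$ that avoids $X$. The effect of setting $X=x$ is

$$f(y|\check x)=\sum_{A\setminus Y}Q[A].\tag{2.2}$$

**DEFINITION 1.** (*Hedge*)
A hedge is a confounded set $F\subseteq V$ that meets $X$ and contains a confounded set $D\subseteq A$ to which every vertex of $F$ has a directed path inside $F$. □

**THEOREM 1.** ([7] [18]; see also [17])
The effect (2.2) is identifiable if and only if there is no hedge. □

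### 2.2. Identification formulas as programs

Fix a topological order of $V$. For $v\in S$ put

$$g^S_v=\log Q[S_{\le v}]-\log Q[S_{<v}].\tag{2.3}$$

These are the successive log conditional probabilities of $Q[S]$. Each depends only on $v$ and earlier variables. If $S'$ is a union of districts of $S$, then $g^{S'}_v=g^S_v$ for $v\in S'$.

A *family* is a collection $g=(g_v)_{v\in T}$ of real functions of the observed variables, with $T\subseteq V$. We write $\|\cdot\|$ for the supremum norm, and $\Lambda_s(h)=\log\sum_s e^h$.

**DEFINITION 2.** (*Program*)
A program $\Pi$ is a sequence of operations of the following two kinds, each of which removes one index $s$ from $T$.

1. *Deleting* $s$ discards $g_s$.
2. *Summing out* $s$ discards $g_s$ and replaces each $g_v$ with $v>s$ by

$$\Lambda_s\Big(\sum_{w\in T,\ s\le w\le v}g_w\Big)-\Lambda_s\Big(\sum_{w\in T,\ s\le w<v}g_w\Big).\tag{2.4}$$

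The resulting family is denoted by $\Pi(g)$. □

If $g$ lists the successive log conditional probabilities of a distribution, then summing out $s$ gives those of its marginal. The next lemma restates the identification algorithm of [18] [19].

**LEMMA 1.**
Suppose that $W\subseteq V$ contains no hedge, and let $D$ be a district of $A\cap W$. Then a program, found in polynomial time, turns $g^W$ into $g^D$. It sums out a variable only when that variable has no child in the current index set $T$, and the current family is then $g^T$.

PROOF. Start with $T=W$, and suppose $T\ne D$. If $T$ has several districts, delete those not containing $D$. Otherwise, if some $s\in T\setminus D$ has no child in $T$, sum it out. Either step gives $g^{T'}$ for a smaller $T'\supseteq D$.

If neither step applies, $T$ is confounded and each of its vertices has a directed path to $D$ inside $T$. Since $D$ is a district of $A\cap W$, some vertex of $T$ is outside $A$. Its path to $D$ must meet $X$. Thus $T$ is a hedge, a contradiction. Q.E.D.

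When the effect is identifiable, Lemma 1 with $W=V$ gives every member of $g^A$. A final program, which sums out $A\setminus Y$, then gives the factors

$$\log f(y_v|y_{<v},\check x),\qquad v\in Y.\tag{2.5}$$

## 3. Expansion of causal effects

### 3.1. Local families

Partition $V$ into *stages* of at most $b$ variables, and let $\beta(v)$ be the stage of $v$. Let $H$ be a connected graph on the stages, of degree at most $\Delta\ge2$. The distance between two variables is the distance in $H$ between their stages.

The *span* $\ell(B)$ of a set $B$ of stages is the least size of a connected set containing $B$. At most $(e\Delta)^j$ connected sets of size $j$ contain a given stage [4]. Hence

$$\text{at most }(2e\Delta)^j\text{ sets of span }j\text{ contain a given stage.}\tag{3.1}$$

If sets $B_i$ have a stage in common, then $\ell(\bigcup B_i)\le\sum\ell(B_i)$.

Below, $C$ denotes a constant that may change from line to line. It depends only on $b$, $\Delta$ and, in Section 4, on a positivity bound $\alpha$. "Small" means less than a positive constant with the same dependence.

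**DEFINITION 3.** (*Local family*)
A family is $\kappa$-local if each of its members can be written as

$$g_v=\sum_{B\ni\beta(v)}h_{v,B},\qquad \|h_{v,B}\|\le\kappa^{\ell(B)}\quad\text{for }|B|\ge2,\tag{3.2}$$

where $h_{v,B}$ depends only on variables in the stages of $B$. □

No bound is placed on the summand belonging to a single stage.

### 3.2. The expansion

For a set $E$ of stages define the family $g^{[E]}$ as follows. If $\beta(v)\in E$, then $g_v^{[E]}$ is $g_v$ with all variables outside $E$ replaced by $0$. Otherwise $g_v^{[E]}=0$. For a program $\Pi$, define the *term with label* $B$ by

$$\Pi_{v,B}(g)=\sum_{E\subseteq B}(-1)^{|B\setminus E|}\,\Pi\big(g^{[E]}\big)_v.\tag{3.3}$$

In the computation of $\Pi(g^{[E]})$, members indexed outside $E$ remain zero, and operations on variables outside $E$ change no other member. So (3.3) involves only the stages in $B$, and it vanishes unless $\beta(v)\in B$.

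**THEOREM 2.**
Put $K=16e^2\Delta^2(4b)^{b+1}$, and let $g$ be $\kappa$-local with $0<\kappa\le1/K$. Then, for every program $\Pi$ and every remaining index $v$,

$$\Pi(g)_v=\sum_{B\ni\beta(v)}\Pi_{v,B}(g),\qquad \|\Pi_{v,B}(g)\|\le(K\kappa)^{\ell(B)}\quad\text{for }|B|\ge2.\tag{3.4}$$

In particular, $\Pi(g)$ is $K\kappa$-local. □

PROOF. By Möbius inversion, the terms are the unique functions satisfying

$$\Pi(g^{[E]})_v=\sum_{B\subseteq E}\Pi_{v,B}(g)\quad\text{for all }E.\tag{3.5}$$

This gives the identity in (3.4). We prove the bound by following the program one operation at a time.

*Step 1: the initial terms.* Take the empty program and $|B|\ge2$. A summand $h_{v,B'}$ of (3.2) contributes to (3.3) only if $B\subseteq B'$, and then by at most $2^{|B|}\|h_{v,B'}\|$. By (3.1), the term with label $B$ has norm at most

$$2^{|B|}\sum_{j\ge\ell(B)}(2e\Delta\kappa)^j\le(8e\Delta\kappa)^{\ell(B)}.$$

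*Step 2: loads.* At any moment, let $T$ be the current index set, and let $g_{v,B}$ be the terms for the operations performed so far. Let $m(B)$ be the number of variables of $T$ in the stages of $B$. Define the weight of a label and the load of a stage by

$$\omega(B)=(K\kappa)^{-\ell(B)}(4b)^{m(B)},\qquad L(\beta)=\sum_{v\in T}\ \sum_{B\ni\beta,\ |B|\ge2}\omega(B)\|g_{v,B}\|.$$

A label of span $j$ occurs for at most $bj$ indices $v$. So initially

$$L(\beta)\le\sum_{j\ge2}bj\,\big(16e^2\Delta^2(4b)^b/K\big)^j=b\sum_{j\ge2}j(4b)^{-j}\le\tfrac14.$$

It suffices to prove that, while all loads are at most $1/4$, no operation increases a load. This is clear for a deletion.

*Step 3: the terms after summing out $s$.* Put $\beta=\beta(s)$. For $v\in T$ with $v\ge s$, write $g_v=a_v+r_v+o_v$, where

- $a_v$ is the term with label $\{\beta\}$, which is zero unless $v\in\beta$;
- $r_v$ is the sum of the other terms whose labels contain $\beta$, which we call the *active* terms;
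- $o_v$ is the rest, and does not depend on $s$.

Let $\bar a_v$ and $\bar r_v$ be the sums over $s\le w\le v$, and let $v^-$ be the predecessor of $v$ in $T$. Let $\mathrm E_v$ denote averaging over the values of $s$ with probabilities proportional to $e^{\bar a_v}$. These probabilities depend only on stage $\beta$. Then (2.4) equals

$$o_v+\big[\Lambda_s(\bar a_v)-\Lambda_s(\bar a_{v^-})\big]+\log\mathrm E_v e^{\bar r_v}-\log\mathrm E_{v^-}e^{\bar r_{v^-}}.\tag{3.6}$$

The bracket vanishes unless $v\in\beta$, and we give it the label $\{\beta\}$.

Expand the last two logarithms in joint cumulants of the active terms. An ordered tuple $(t_1,\dots,t_j)$ contributes the *piece*

$$\frac1{j!}\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathrm E\prod_{i\in I}t_i,$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$, and $\mathrm E$ is $\mathrm E_v$ or $\mathrm E_{v^-}$. The norm of this piece is at most $c_j\prod_i\|t_i\|$, where

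$$\sum_{j\ge1}c_jz^j=\phi(z)=-\log(2-e^z).$$

The active terms have total norm at most $1/4<\log2$, so the expansion converges absolutely. Give each piece the union of the labels of its $t_i$.

If $v\notin\beta$, then $\mathrm E_v=\mathrm E_{v^-}$, and the only tuples that survive in (3.6) are those whose latest term belongs to $g_v$. Thus a tuple occurs at most once among all $v\notin\beta$. It occurs at most twice for each of the at most $b-1$ indices $v>s$ in $\beta$. Altogether it occurs fewer than $2b$ times.

By (3.5), the same calculation starting from $g^{[E]}$ retains exactly the contributions with labels inside $E$. Indeed, if $\beta\in E$, the averages $\mathrm E_v$ are unchanged and only active terms with labels inside $E$ are present. If $\beta\notin E$, only the terms of $o_v$ with labels inside $E$ are present. By the uniqueness in (3.5), the new terms are therefore obtained by collecting contributions with equal labels.

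*Step 4: the new loads.* Let $\omega'$ be the weights after $s$ has left $T$. If $B_1,\dots,B_j$ all contain $\beta$, then

$$\omega'(B_1\cup\dots\cup B_j)\le\frac1{4b}\prod_i\omega(B_i).$$

Fix a stage $\beta'$. Let $z\le1/4$ be the total weighted norm of the active terms, and let $z'$ be the part due to labels containing $\beta'$. The label of a piece contains $\beta'$ only if the label of one of its $t_i$ does. So the pieces add to $L(\beta')$ at most

$$\frac{2b}{4b}\sum_{j\ge1}jc_jz^{j-1}z'=\frac{z'}2\cdot\frac{e^z}{2-e^z}\le z'.$$

They replace the active terms, which contributed $z'$. The weights of all other terms do not increase. Hence $L(\beta')$ does not increase. Q.E.D.

For $k\ge1$, let $\Pi^k(g)_v$ be the sum of the terms (3.3) with $\ell(B)\le k$. This closed-form expression is our estimator, once $g$ is replaced by an estimate.

**LEMMA 2.**
Let $g$ be $\kappa$-local, with $\kappa$ small. Let $\hat g$ be any family with $\|\hat g_w-g_w\|\le t$ for all indices $w$ within distance $k$ of $v$. Then

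$$\|\Pi^k(\hat g)_v-\Pi(g)_v\|\le C^k(t+\kappa^k).\tag{3.7}$$

One value of $\Pi^k(\hat g)_v$ requires at most $C^k$ arithmetic operations and evaluations of $\hat g$, where this constant also depends on the largest number of values of a variable.

PROOF. By (3.1) and (3.4), the omitted terms of $\Pi(g)_v$ have total norm at most $\sum_{j>k}(2e\Delta K\kappa)^j\le(C\kappa)^k$.

Next, $\Pi^k(g)_v$ is a signed sum of at most $C^k$ quantities $\Pi(g^{[E]})_v$ with $\beta(v)\in E$ and $\ell(E)\le k$. Compare the computations from $g^{[E]}$ and $\hat g^{[E]}$ by the largest error in a partial sum $\sum_{w\le u}g_w$. Initially this is at most $bkt$. A deletion multiplies it by at most $3$. Summing out multiplies it by at most $5$, because (2.4) telescopes and $\|\Lambda_s h-\Lambda_s h'\|\le\|h-h'\|$. At most $bk$ operations concern $E$, so the final error is at most $C^kt$.

Each $\Pi(\hat g^{[E]})$ is computed by tabulation over the configurations of $E$. Q.E.D.

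### 3.3. Weakly coupled processes

We now derive locality from a condition on the mechanisms. A hidden variable is *shared* if it has children in more than one stage. We say that $H$ *covers* the diagram if two stages are adjacent whenever an arrow joins them or they have a common hidden parent.

**DEFINITION 4.** (*Coupling*)
A process has coupling at most $\gamma$ if $H$ covers the diagram and, for each $v$, any change of its shared hidden parents and its observed parents in other stages changes $\log f_v$ by at most $\gamma$. □

**THEOREM 3.**
Suppose that the coupling is at most a small $\gamma>0$. Then every family $g^S$ is $\kappa$-local, with $\kappa=C\gamma^{1/(\Delta+1)}$. Moreover, if $v\in S\cap S'$, and $S$ and $S'$ agree within distance $k\ge1$ of $v$, then

$$\|g_v^S-g_v^{S'}\|\le(C\kappa)^k.\tag{3.8}$$

□

PROOF. Obtain $f_v^0$ from $f_v$ by freezing the parents mentioned in Definition 4 at fixed values. Let $Q^0_\beta[S]$ be the average of $\prod_{v\in S\cap\beta}f^0_v$ over the unshared hidden variables. Write the corresponding average of $\prod_{v\in S\cap\beta}f_v$ as $Q_\beta^0[S](1+\zeta_\beta)$. Then $|\zeta_\beta|\le e^{b\gamma}-1\le2b\gamma$, and

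$$Q[S]=\prod_\beta Q^0_\beta[S]\cdot\mathrm E\prod_\beta(1+\zeta_\beta).$$

Fix the observed configuration. Call a nonempty connected set $J$ of stages a polymer, with weight $\mathrm E\prod_{\beta\in J}\zeta_\beta$. Call two polymers incompatible if their union is connected. Compatible polymers involve disjoint sets of hidden variables. So the last expectation is the polymer partition function described in the Appendix.

Apply the Kotecký–Preiss theorem with $a(J)=|J|$ and $d(J)=|J|\log(1/(C\gamma))$. Its hypothesis follows from $(\Delta+1)\sum_{j\ge1}(2be^2\Delta/C)^j\le1$, which holds for large $C$. Collecting clusters with the same union gives

$$\log Q[S]=\sum_\beta\log Q^0_\beta[S]+\sum_{J\text{ connected}}\psi_J^S,\qquad\|\psi_J^S\|\le(C\gamma)^{|J|}.$$

Here $\psi_J^S$ depends on $S$ only through its part in $J$. It is a function of the variables in the set $\bar J$ formed by $J$ and its neighbours.

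In the difference (2.3), only the stage $\beta(v)$ and the sets $J\ni\beta(v)$ remain. Assign the contribution of $J$ to $B=\bar J$. A given $B$ is then connected, and receives at most $2^{|B|}$ contributions, each with $|J|\ge|B|/(\Delta+1)$. This proves (3.2).

The resulting summands for $S$ and $S'$ agree when $|B|\le k$. Summing the others by (3.1) proves (3.8). Q.E.D.

For example, take Figure 1, where $A$ consists of all $Z_i$ and $Y_i$. The program for the district of outcomes deletes the $Z_i$ and sums out the $X_i$. The final program sums out the $Z_i$. Truncating both at $k=1$ gives the ordinary front door formula of each stage, with the other stages entered at their reference values. The terms of span $2$ correct for pairs of neighbours, and further corrections decrease geometrically.

## 4. Estimation from nonexperimental data

In this section every observed conditional probability $\exp g_v^V$ is at least $\alpha>0$. This holds if all $f_v\ge\alpha$, and it implies that no variable has more than $1/\alpha$ values. The data are $N$ independent observations of $V$. The diagram, the stages, $H$ and the bounds $\alpha$, $\kappa$ (or $\gamma$) are known. Exponentials and logarithms count as arithmetic operations.

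### 4.1. The observed conditional probabilities

We regress each variable on functions of its neighbourhood, as is usual for graphical models [11]. The error must be small at every configuration, because a joint intervention can create configurations that are never observed.

**LEMMA 3.**
Let $g^V$ be $\kappa$-local, with $\kappa$ small, and let $k\ge1$. From $N\ge C\kappa^{-2k}(k+\log(1/\delta))$ observations of the variables within distance $k$ of $v$, one can compute in $C^kN$ operations a function $\hat g_v$ with $\|\hat g_v-g_v^V\|\le(C\kappa)^k$, with probability at least $1-\delta$. Evaluating it takes $C^k$ operations.

PROOF. Fix a value of $v$. Let $I$ be its indicator, and let $q$ be its probability given the predecessors of $v$. Let $\mathcal B$ consist of the sets $B\ni\beta(v)$ of span at most $k$. Let $\mathcal F$ be the linear span of the indicators $\varphi$ of configurations of the predecessors of $v$ in $B$, for $B\in\mathcal B$. There are at most $C^k$ such indicators.

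*Approximation.* By setting later variables to $0$, we may suppose that the summands of (3.2) depend only on $v$ and its predecessors. With $\theta=1/(4e\Delta\kappa)$ we have

$$\sum_{|B|\ge2}\theta^{\ell(B)}\|h_{v,B}\|\le\tfrac12 .$$

Since $g_v^V\le0$, the single-stage summand is at most $1/2$. Expand the exponential of the other summands, and keep the products whose spans add up to at most $k$. This gives $p^*\in\mathcal F$ with $\|q-p^*\|\le\tau$, where $\tau=e\theta^{-k}$.

*Comparison of norms.* Let $\sigma,\sigma'$ be configurations, and let $\sigma_E\sigma'$ agree with $\sigma$ on $E$ and with $\sigma'$ elsewhere. For $p\in\mathcal F$, Möbius inversion gives

$$p(\sigma)=\sum_{B\in\mathcal B}\ \sum_{\beta(v)\in E\subseteq B}(-1)^{|B\setminus E|}p(\sigma_E\sigma'),\tag{4.1}$$

since the inner sum vanishes for $B\notin\mathcal B$. Taking $\sigma'=0$ expresses $p$ through the $\varphi$ with coefficients of total absolute value at most $M\|p\|$, where $M=C^k$.

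By (3.1) and (3.2), changing one stage changes $\log Q[V]=\sum_wg^V_w$ by at most $b\log(1/\alpha)+1$. So if $\sigma'$ has the observed distribution, then $\mathrm E|p(\sigma_E\sigma')|\le C^{|E|}\mathrm E|p|$. Averaging (4.1), and enlarging $M=C^k$, we obtain $\|p\|\le M\,\mathrm E|p|$.

*Least squares.* Let $\hat p$ be a least squares fit of $I$ in $\mathcal F$. Put $u=\hat p-p^*$ and $\xi=\kappa^k$. By Hoeffding's inequality, with probability at least $1-\alpha\delta$ all sample means of $\varphi\varphi'$ and $\varphi(I-p^*)$ are within $\xi$ of their expectations. The normal equations say that $u^2$ and $u(I-p^*)$ have the same sample mean. Therefore

$$(M^{-2}-\xi M^2)\|u\|^2\le(\tau+\xi M)\|u\|.$$

For small $\kappa$ we have $\xi\le M^{-4}/2$, and so $\|\hat p-q\|\le(C\kappa)^k$. Take $\hat g_v=\log\max(\hat p,\alpha)$ for each value of $v$. Q.E.D.

### 4.2. Causal effects

**THEOREM 4.**
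Let $\kappa$ be small, $v\in Y$ and $0<\eta,\delta\le1/2$. Put

$$\rho=\frac C{\log(1/\kappa)},\qquad r=3+\frac{6\log(1/\eta)}{\log(1/\kappa)}.$$

Suppose that one of the following conditions holds.

1. The observed family $g^V$ is $\kappa$-local, and the effect is identifiable.
2. The coupling is at most $\gamma$, with $\kappa$ as in Theorem 3, and no hedge lies entirely within distance $r$ of $v$.

Then, with probability at least $1-\delta$, the factor $\log f(y_v|y_{<v},\check x)$ can be estimated within $\eta$, simultaneously for all $x$ and $y$, from

$$N=O\big(\eta^{-2-\rho}\log(1/\delta)\big)\tag{4.2}$$

observations of the variables within distance $r$ of $v$. After a polynomial-time computation on the diagram, the number of arithmetic operations needed to fit the estimate and evaluate it once obeys the same bound. The implied constants depend only on $b,\Delta,\alpha,\kappa$. □

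PROOF. Fix $k\ge1$. Apply Lemma 3 to the at most $C^k$ variables within distance $2k$ of $v$. By a union bound, $N=C\kappa^{-2k}(k+\log(1/\delta))$ observations make all their errors at most $(C\kappa)^k$. Only variables within distance $3k$ are used.

We next estimate $g_w^A$ for each $w\in A$ within distance $k$ of $v$.

Case 1: By Theorem 1 and Lemma 1, each member of $g^A$ is a member of $\Pi(g^V)$ for some program. So $g^A$ is $K\kappa$-local by Theorem 2, and Lemma 2 estimates $g_w^A$ within $(C\kappa)^k$.

Case 2: Let $W$ consist of the variables within distance $3k$ of $v$. The $k$ chosen below satisfies $3k\le r$, so $W$ contains no hedge. Lemma 1 gives a program with $\Pi(g^W)_w=g_w^{A\cap W}$. By Theorem 3, both $g^W$ and $g^A$ are $\kappa$-local.

By (3.8), our estimates of $g_u^V$ are also within $(C\kappa)^k$ of $g_u^W$, for $u$ within distance $2k$ of $v$. So Lemma 2 estimates $g_w^{A\cap W}$ within $(C\kappa)^k$. By (3.8) again, the same holds for $g_w^A$.

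In both cases, apply Lemma 2 to $g^A$ and the program that sums out $A\setminus Y$. This estimates (2.5) within $(C\kappa)^k$. Any arguments of the estimate other than $x$ and $y_{\le v}$ are set to $0$.

Let $k$ be the least integer for which this last bound is at most $\eta$. When $\kappa\le C^{-2}$, we have $k\le1+2\log(1/\eta)/\log(1/\kappa)$. Hence $3k\le r$, and every factor of the form $C^k$ is $O(\eta^{-O(1/\log(1/\kappa))})$. Also $\kappa^{-k}=O(C^k/\eta)$. This proves (4.2), and the work is at most $C^kN$. Q.E.D.

Under condition 1, the diagram and the hidden mechanisms are otherwise arbitrary, since locality concerns the observed distribution alone. Under condition 2, the effect need not be identifiable, and $\rho=O(1/\log(1/\gamma))$.

**COROLLARY 1.**
Let $0<\varepsilon\le1$, and suppose that the hypothesis of Theorem 4 holds for every $v\in Y$ with $\eta=\varepsilon/(2\sqrt{|Y|})$. Then, from

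$$N=O\big((|Y|/\varepsilon^2)^{1+\rho}\log(|Y|/\delta)\big)$$

observations, one can construct distributions $\hat f(y|\check x)$ that can be evaluated and sampled in polynomial time. With probability at least $1-\delta$, they are within total variation distance $\varepsilon$ of $f(y|\check x)$ for every $x$. □

PROOF. Normalize the estimated conditional probabilities and multiply them. Each normalized factor has log error at most $2\eta$, and so contributes at most $2\eta(e^{2\eta}-1)\le8\eta^2$ to the Kullback–Leibler divergence. Pinsker's inequality bounds the total variation distance by $2\eta\sqrt{|Y|}$. Q.E.D.

Thus, if the plant in Figure 1 is weakly coupled, the effect of all treatments on one $Y_i$ needs a sample whose size does not depend on the plant. The whole distribution (1.1) needs a sample nearly linear in the number of stages.

### 4.3. Serial lines

In a production line, each stage may strongly influence the next. For this geometry a direct argument removes the restriction on arrows.

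**THEOREM 5.**
Suppose that $H$ is a path covering the diagram, and that the order of $V$ lists the stages successively along this path. Suppose that changing the shared hidden parents alone changes each $\log f_v$ by at most a small $\gamma>0$. Let $n=|V|$ and $\rho=C/\log(1/\gamma)$.

If the effect is identifiable, then $O((n/\varepsilon^2)^{1+\rho}\log(n/\delta))$ observations and polynomial time suffice to construct a sampler that, with probability at least $1-\delta$, is within total variation distance $\varepsilon$ of $f(y|\check x)$ for every $x$. □

PROOF. Repeat the proof of Theorem 3, freezing only the shared hidden parents. The only change is that the contribution of $Q^0_{\beta(v)}$ to $g_v^S$ also depends on parents of $S$ in the preceding stage.

*Cutting* a function indexed by $v$ will mean setting to $0$ all variables more than $k\ge1$ stages before $v$. The expansion gives two facts.

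(i) Cutting changes $g_v^S$ by at most $\tau=(C\kappa)^k$.

(ii) If $s$ has no child in $S$ and lies $d\ge1$ stages before $v$, then changing $s$ changes $g_v^S$ by at most $(C\kappa)^d$.

Estimate $g_v^V$ by the log conditional frequency of $v$, given its predecessors in its own and the $k$ preceding stages. Each configuration of these stages has probability at least $\alpha^{b(k+1)}$. By (i) and Hoeffding's inequality, $N=C^k\kappa^{-2k}\log(n/\delta)$ observations make all errors at most $C\tau$.

Run a program of Lemma 1 on these tables, cutting every altered function after each operation. Let $e^*$ be the largest error of any member at any time. Consider summing out a variable $s$ that lies $d$ stages before $v$. The new $g_v$ is $\log\mathrm E_\pi e^{g_v}$, where $\pi$ is the distribution of $s$ proportional to $\exp\sum_{s\le w<v}g_w$.

Let $u$ be the error in this last sum, so that $\|u\|\le b(d+1)e^*$. Put $\pi_t\propto\pi e^{tu}$. The derivative of $\log\mathrm E_{\pi_t}e^{g_v}$ in $t$ is the change in the mean of $u$ when $\pi_t$ is reweighted by $e^{g_v}$. For $d\ge1$, (ii) bounds it by $2(C\kappa)^d\|u\|$. This gives three cases.

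- If $1\le d\le k$, the error at $v$ grows by at most $2(C\kappa)^db(d+1)e^*+\tau$.
- If $d>k$, the estimate is unchanged, and the true function changes by at most $(C\kappa)^d$.
- If $d=0$, then by (2.4) the largest error in the stage is multiplied by at most $2b+1$, and cutting adds $\tau$.

For each $d$, at most $b$ such variables are ever summed out. Consequently

$$e^*\le(2b+1)^b\,(Ck\tau+C\kappa e^*),$$

and $e^*\le(C\kappa)^k$ for small $\kappa$. We have now estimated all of $g^A$. Choose $k$ to make the error at most $\varepsilon/(2\sqrt n)$, and sample $A$ sequentially as in Corollary 1. All tables have size $C^k$, which is polynomial. Q.E.D.

## 5. Limits of estimation

The following examples hide a computation behind fair bits, as do the parity models of [18]. The second also uses noisy majority gates on an expander, an idea from reliable computation [16].

**THEOREM 6.**
In both statements below, each stage is one binary variable, $H$ covers the diagram, and $Y$ is a single variable. The treatments have no parents, so the effect is identifiable. Estimators are required to succeed with probability $3/4$.

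1. For $0<\gamma\le1$ and $0<\varepsilon\le\gamma/9$, there is a diagram with $\Delta=3$ in which estimating the effect within $\varepsilon$, over processes with $f_v\ge1/3$ and coupling at most $\gamma$, requires
$$N\ge\tfrac1{324}\,\varepsilon^{-2-\log2/\log(3/\gamma)}.$$
2. There are constants $\Delta$ and $\alpha>0$, and diagrams with arbitrarily large numbers $n$ of observed variables, in which estimating the effect within $1/10$, over processes with $f_v\ge\alpha$, requires $2^{\Omega(\sqrt n)}$ observations. □

PROOF. *Statement 1.* Put $\lambda=\gamma/3$, and let $k$ be the largest integer with $\lambda^k\ge3\varepsilon$. Let $X_1,\dots,X_k$ be fair bits in $\{0,1\}$. Let $Z_1,\dots,Z_k=Y$ take values $\pm1$, and let $U_1,\dots,U_{k-1}$ be hidden fair signs. With $z_0=u_0=u_k=1$, give $Z_i$ the mechanism

$$\tfrac12(1+\lambda_ix_iz_{i-1}z_iu_{i-1}u_i),$$

where $\lambda_1=\pm3\varepsilon/\lambda^{k-1}$ and the other $\lambda_i$ equal $\lambda$. Both processes have the required positivity and coupling.

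On averaging the product over the hidden signs, only the empty and the full product survive. So the distribution of the $Z_i$ given $x$ is $2^{-k}(1\pm3\varepsilon x_1\cdots x_kz_k)$.

At $x=(1,\dots,1)$ the two effects differ by $3\varepsilon$. The Kullback–Leibler divergence between the observed distributions is at most $27\varepsilon^22^{-k}$. A successful estimator distinguishes them, so Pinsker's inequality gives $N\ge2^k/(54\varepsilon^2)$. The bound follows from $\lambda^{k+1}<3\varepsilon$.

*Statement 2.* Put $d=151$. For all large even $w$, there is a $d$-regular graph on $w$ vertices whose nontrivial eigenvalues have modulus at most $d/6$, by Friedman's theorem [3]. Suppose that $|R|\le w/4$, and that each vertex of $R'$ has a majority of its neighbours in $R$. The expander mixing inequality gives $d|R'|/2\le d|R'|/4+(d/6)\sqrt{|R||R'|}$. Hence

$$|R'|\le|R|/2.\tag{5.1}$$

Form layers $0,\dots,w$, each a copy of the vertex set. The observed parents of a vertex are its neighbours in the preceding layer. Fix $0<p\le8^{-8}$ with $4ed\sqrt p\le1/16$.

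Layer $0$ consists of independent treatments, each equal to $1$ with probability $p$. Their *states* are their values. Every other vertex has a hidden fair bit, which it shares with its children. Its state is its value plus this bit, modulo $2$. Its mechanism makes its state the majority of its parents' states, flipped with probability $p$. Fix a vertex $o$ in the last layer, and let $\mu(x)$ be the probability that its state is $1$, given $X=x$.

Call a vertex *faulty* if it is flipped or is a treatment equal to $1$. Call it *bad* if it is faulty or a majority of its parents are bad. Except with probability $(w+1)2^wp^{w/8}\le(w+1)4^{-w}$, every layer has at most $w/8$ faulty vertices. On this event, (5.1) shows inductively that every layer has at most $w/4$ bad vertices.

Let $R$ be the set of bad vertices with a directed path of bad vertices to $o$. By (5.1), the number of nonfaulty vertices of $R$ in a layer is at most half the number of vertices of $R$ in the preceding layer. So at least half of $R$ is faulty. Counting connected sets containing $o$, we obtain

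$$\Pr(|R|\ge j)\le(w+1)4^{-w}+\sum_{i\ge j}(2ed)^i\,2^ip^{i/2}\le(w+1)4^{-w}+2\cdot16^{-j}.\tag{5.2}$$

Run the layers from $X$ and from $0$ with the same flips. A vertex of state $1$ in either run is bad. A disagreement at $o$ can be traced back to layer $0$, and so forces $|R|\ge w+1$. For large $w$, (5.2) with $j=1$ and $j=w+1$ therefore gives

$$\mu(0)\le\tfrac14,\qquad\mathrm E|\mu(X)-\mu(0)|\le2^{-w}.$$

By symmetry, $\mu(1,\dots,1)\ge3/4$.

Add $Y$ as a child of $o$ and its hidden bit. In the first process, $Y=1$ with probability $1/4$ plus half the state of $o$. In the second, $Y=1$ with probability $1/4+\mu(0)/2$. The degree is bounded, and all mechanisms are at least $\alpha=p$.

In both processes, the values in layers $1,\dots,w$ are independent fair bits, independent of $(X,Y)$. So the observed distributions are within total variation distance $2^{-w}$. The effects of setting all treatments to $1$ differ by at least $1/4$. Hence $N\ge2^{w-1}$, while $n=w(w+1)+1$. Q.E.D.

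By Theorems 4 and 6, for fixed $b$, $\Delta\ge3$, $\alpha\le1/3$ and small $\gamma$, the worst-case exponent of $1/\varepsilon$ for an identifiable effect on one outcome is $2+\Theta(1/\log(1/\gamma))$. Our threshold for $\gamma$ is conservative, and the true threshold is not determined here. We also leave open whether Theorem 5 extends from lines to all networks of bounded degree.

## Appendix

**[Graph terminology]** A nonempty set $S\subseteq V$ is *confounded* if it is connected when two of its members are joined whenever they have a common hidden parent. The *districts*, or confounded components, of $S$ are its maximal confounded subsets. A directed path may have length zero, and it avoids $X$ if none of its vertices is in $X$.

**[Kotecký–Preiss theorem [12]]** Consider finitely many polymers $J$ with weights $w(J)$ and a symmetric, reflexive relation of incompatibility. The partition function $Z$ is the sum of $\prod w(J)$ over all sets of pairwise compatible polymers. A *cluster* is a nonempty set of polymers that is connected under incompatibility. Suppose that $a,d\ge0$ and, for every $J$,

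$$\sum_{J'\text{ incompatible with }J}|w(J')|\,e^{a(J')+d(J')}\le a(J).$$

Then $\log Z=\sum_{\mathcal C}\Phi(\mathcal C)$, summed over clusters, where $\Phi(\mathcal C)$ depends only on the weights in $\mathcal C$. Moreover, for every $J$, the sum of $|\Phi(\mathcal C)|\exp\sum_{J'\in\mathcal C}d(J')$ over the clusters with a member incompatible with $J$ is at most $a(J)$.
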